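# A SHORT CONVERGENCE PROOF FOR GIBBS SAMPLING WITH SIMULATED ANNEALING K-MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Least-squares fitting of a mixture of linear regressions is a nonconvex problem. The main theorem of *Gibbs Sampling with Simulated Annealing K-means for Mixture Regression* states that an annealed Gibbs sampler finds the global minimum, with failure probability at most $C\exp(-c(\log t)^\alpha)$ at iteration $t$. We give a short, self-contained proof. It rests on a sign comparison: if a chain starts in equilibrium and is then cooled, its probability of exceeding a given energy never rises above the initial value. No spectral gap, determinant formula or tracking of the stationary distributions is needed. The proof covers every schedule covered by the original argument, and also all nonincreasing schedules of the same order. The original argument uses a regularity condition on the schedule that its statement omits. We use a weaker condition, and show by an example with four observations that it cannot be dropped.

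## 1 INTRODUCTION

A mixture of multivariate linear regressions describes data from several unobserved groups, each with its own coefficient matrix. K-means estimates the groups and the matrices by alternately minimizing the Within-Cluster Sum of Squares (WCSS), and it can stop at a local minimum. Anonymous (n.d.), called the source paper below, replaces both minimizations by Gibbs draws at a temperature of order $(\log t)^{-\alpha}$, where $0<\alpha<1$. Its Theorem 3.4 gives a rate of convergence to the global minimum from any initialization. That theorem is our subject. The source paper's statistical bounds on the minimizer are separate results and are not used here.

Convergence proofs for annealing usually show that the law of the chain follows the moving Gibbs distribution. Geman & Geman (1984) and Mitra et al. (1986) combine contraction in the sense of Dobrushin (1956) with a bound on the total movement of that distribution. Haario & Saksman (1992) and Douc et al. (2004) treat continuous state spaces. Tang & Zhou (2021) measure the tracking error by relative entropy, and He et al. (2026) control it by a transport cost. The source paper also takes the tracking route. It integrates out the coefficients, bounds the spectral gap of the resulting label chain, compares successive stationary laws, and solves a recursion for the tracking error. It then treats the concentration of the labels and of the coefficients in turn.

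We bound only the probability that the WCSS, denoted $J$, exceeds a fixed level $\lambda$. For this we scale the Gibbs weight as $e^{(\lambda-J)/T}$. Cooling lowers this weight where $J>\lambda$ and raises it where $J<\lambda$. As a result, the terms caused by cooling have a favorable sign and need no estimate. Since we keep labels and coefficients together, one bound on $J$ gives both conclusions of the theorem.

Several ingredients have precedents. The sign comparison is the one in the lemma of Neyman & Pearson (1933). Propagating a test function backward in time is standard; see, for example, He et al. (2026). Moumeni (2024) exploits unnormalized invariant measures that increase everywhere, whereas ours move in opposite directions on the two sides of a level. We remove the dependence on the initialization by the classical Doeblin–Dobrushin argument, which we prove in full. Our contribution is the cooling inequality of Lemma 3.1, for which we know no earlier reference, and its use in place of the tracking analysis.

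## 2 MODEL AND ALGORITHM

Fix observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R^q$, $1\le i\le n$, written as row vectors. All probabilities refer to the randomness of the algorithm, so no distributional assumption on the data is needed.

A state consists of coefficients $\theta=(B_1,\dots,B_K)\in(\mathbb R^{p\times q})^K$ and labels $U=(u_1,\dots,u_n)\in\{1,\dots,K\}^n$. On the space $\Omega$ of states, the WCSS is
$$J(\theta,U)=\sum_{i=1}^n\|y_i-x_iB_{u_i}\|_2^2 .$$
Let $\gamma$ be the law under which the entries of $\theta$ are independent $N(0,\kappa)$ variables, where $\kappa>0$ is the ridge parameter. Let $\rho$ be the product of $\gamma$ and the uniform law on labelings. Given temperatures $T_t>0$, put $\beta_t=1/T_t$.

**Algorithm 1** (Anonymous, n.d.)**.** Start from any state $(\theta^{(0)},U^{(0)})$, possibly random. For $t=1,2,\dots$:

1. Draw $\theta^{(t)}$ from the law proportional to $e^{-\beta_tJ(\theta,U^{(t-1)})}\gamma(d\theta)$.
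2. Draw $U^{(t)}$ with probabilities proportional to $e^{-\beta_tJ(\theta^{(t)},U)}$.

Step 1 factors over clusters into the Gaussian ridge draws of the source paper, and step 2 factors over observations into its categorical draws.

Write $Z_t=(\theta^{(t)},U^{(t)})$, and let $P_t$ be the transition kernel from $Z_{t-1}$ to $Z_t$. Each step resamples one coordinate from its conditional law under the probability measure proportional to $e^{-\beta_tJ}\rho$. Therefore
$$P_t\ \text{ preserves every constant multiple of }\ e^{-\beta_tJ}\rho. \tag{1}$$

## 3 MAIN RESULTS

### 3.1 NOTATIONS AND ASSUMPTIONS

Let $H(U)=\min_\theta J(\theta,U)$, a least-squares minimum, and let $J_*=\min_UH(U)$. For a finite signed measure $\nu$, write $\nu(f)=\int f\,d\nu$ and $\|\nu\|=\sup_{|f|\le1}|\nu(f)|$.

**Assumption 1** (Uniqueness up to relabeling)**.** *The global minimizers of $\theta\mapsto\min_UJ(\theta,U)$ are exactly the permutations of one tuple $\hat\theta=(\hat B_1,\dots,\hat B_K)$.*

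This is the empirical half of Assumption 1 of the source paper. Put $\hat u_i=\arg\min_k\|y_i-x_i\hat B_k\|_2$. In case of a tie, "$k=\hat u_i$" means that $k$ is one of the minimizing indices.

**Assumption 2** (Schedule)**.** *The temperatures are deterministic. There are constants $0<\alpha<1$, $0<T_{(1)}\le T_{(2)}$ and $C_0\ge0$ such that, for all large $t$,*

*(a) $T_{(1)}(\log t)^{-\alpha}\le T_t\le T_{(2)}(\log t)^{-\alpha}$;*

*(b) $\beta_{t-1}-\beta_t\le C_0/t$.*

Part (b) restricts only reheating. It holds for every nonincreasing schedule, including the schedule $T_t=T_0(\log t)^{-\alpha}$ prescribed in the source paper's algorithm.

### 3.2 THEOREMS ABOUT THE OBJECTIVE VALUE

Given a time $t$ and a measurable set $A\subseteq\Omega$, define
$$h_t=\mathbf 1_A,\qquad h_{r-1}=P_rh_r\quad(1\le r\le t).$$
Thus $h_s(z)$ is the probability that $Z_t\in A$ when $Z_s=z$.

**Lemma 3.1** (Cooling inequality)**.** *Fix a level $\lambda$, and put $A=\{J>\lambda\}$ and $\nu_r=e^{\beta_r(\lambda-J)}\rho$. For $1\le s\le t$,*
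$$\nu_s(h_s)\le\nu_s(A)+R,\qquad R=\sum_{\substack{s<r\le t\\ T_r>T_{r-1}}}\|\nu_r-\nu_{r-1}\|.$$
*In particular, $R=0$ if the temperature never increases.*

After division by $\nu_s(\Omega)$, this is a bound for a chain that is in equilibrium at time $s$. The next lemma shows that the state at time $s$ hardly matters. Put $\bar J(\theta)=\max_UJ(\theta,U)$ and $M=\gamma(\bar J)$. The constant $M$ is finite because $\bar J$ grows at most quadratically.

**Lemma 3.2** (Loss of memory)**.** *For every measurable $A$ and $0\le s\le t$,*
$$\sup h_s-\inf h_s\le\exp\Big(-\sum_{r=s+1}^te^{-2M\beta_r}\Big).$$

Applying both lemmas to the last $\lceil\sqrt t\,\rceil$ iterations gives convergence of the objective value.

**Theorem 3.3.** *Under Assumption 2, let $\eta>0$ and $0<c<\eta/T_{(2)}$. There is a constant $C$ such that, for every initialization and all $t\ge2$,*
$$\mathbb P\big(J(Z_t)>J_*+\eta\big)\le C\exp\big(-c(\log t)^\alpha\big).$$

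### 3.3 THEOREMS ABOUT ALGORITHM CONVERGENCE

Under Assumption 1, a nearly minimal WCSS forces optimal labels and nearly optimal coefficients. This yields the main theorem.

**Theorem 3.4** (Theorem 3.4 of the source paper)**.** *Under Assumptions 1 and 2, there are permutations $\pi_t$ of $\{1,\dots,K\}$, each determined by $U^{(t)}$, such that for every initialization, every $\delta>0$ and all $t\ge2$,*
$$\mathbb P\big(\pi_t(u_i^{(t)})=\hat u_i\text{ for all }i\big)\ge1-C^*\exp\big(-C^{**}(\log t)^\alpha\big),$$
$$\mathbb P\big(\|B_k^{(t)}-\hat B_{\pi_t(k)}\|_F<\delta\text{ for all }k\big)\ge1-C_\delta^*\exp\big(-C_\delta^{**}(\log t)^\alpha\big).$$
*The four constants are positive and independent of $t$ and of the initialization. The constants $C^*$ and $C^{**}$ are also independent of $\delta$.*

Our wording differs from the printed statement in three respects, each of which is needed for the statement to be true.

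First, the printed temperature bounds have exponent $+\alpha$. This is a misprint, since the algorithm and the proof in the source paper both use $-\alpha$.

Second, the permutation must be chosen after seeing the iterate, as is usual for label switching. If $U^{(0)}$ is uniform, symmetry gives $\mathbb P(u_i^{(t)}=k)=1/K$ for all $t$. By Lemma 3.2, this probability tends to $1/K$ from every initialization. Hence no deterministic permutation can work when $K\ge2$.

Third, the printed statement does not list Assumption 2(b). Its proof, in Appendix A.4 of the source paper, uses the stronger two-sided bound
$$|\beta_{t+1}-\beta_t|\le\frac{\alpha(\log t)^{\alpha-1}}{T_{(1)}\,t},$$
which does not follow from (a). Theorem B.1 below shows that the conclusion is false under (a) alone.

## 4 DISCUSSION

The proof uses two properties of the sampler: each iteration preserves its Gibbs measure, and its transition laws share a common part of mass at least $e^{-2M/T_t}$. Lemma 3.1 needs only the first property, so it also applies to nonreversible samplers and to abrupt drops in temperature.

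As in the source paper, the constants depend on the data and can be very large, so the theorem gives no polynomial running time. The simulations in that paper rescale the temperature using past iterates. Such random schedules lie outside both its proof and ours.

## REFERENCES

Anonymous. Gibbs sampling with simulated annealing K-means for mixture regression. Manuscript under double-blind review, n.d.

R. L. Dobrushin. Central limit theorem for nonstationary Markov chains. I. *Theory of Probability and Its Applications*, 1(1):65–80, 1956.

R. Douc, E. Moulines, and J. S. Rosenthal. Quantitative bounds on convergence of time-inhomogeneous Markov chains. *Annals of Applied Probability*, 14(4):1643–1665, 2004.

S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 6(6):721–741, 1984.

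H. Haario and E. Saksman. Weak convergence of the simulated annealing process in general state space. *Annales Academiae Scientiarum Fennicae, Series A I*, 17:39–50, 1992.

Y. He, T. Jiang, Z. Lei, S. Wang, and C. Zhang. Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework. arXiv:2605.05877, 2026.

D. Mitra, F. Romeo, and A. Sangiovanni-Vincentelli. Convergence and finite-time behavior of simulated annealing. *Advances in Applied Probability*, 18(3):747–771, 1986.

N. A. Moumeni. Quantitative merging for time-inhomogeneous Markov chains in non-decreasing environments via functional inequalities. arXiv:2404.11432, 2024.

J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A*, 231:289–337, 1933.

P. Reimann. Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 361:57–265, 2002.

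W. Tang and X. Y. Zhou. Simulated annealing from continuum to discretization: a convergence analysis via the Eyring–Kramers law. arXiv:2102.02339, 2021.

## A PROOFS OF THE MAIN RESULTS

### A.1 PROOF OF LEMMA 3.1

*Proof.* Suppose that $T_r\le T_{r-1}$. On $A$ we have $\nu_r\le\nu_{r-1}$ and $h_{r-1}-\mathbf 1_A\le0$. Off $A$, both inequalities are reversed. Hence
$$\nu_{r-1}(h_{r-1}-\mathbf 1_A)\ \le\ \nu_r(h_{r-1}-\mathbf 1_A)\ =\ \nu_r(h_r-\mathbf 1_A),$$
where the equality follows from (1). If $T_r>T_{r-1}$, the same bound holds with $\|\nu_r-\nu_{r-1}\|$ added on the right, because $|h_{r-1}-\mathbf 1_A|\le1$. Chain these inequalities over $r=s+1,\dots,t$ and use $h_t-\mathbf 1_A=0$. □

### A.2 PROOF OF LEMMA 3.2

*Proof.* With respect to $\rho$, the density of $P_r((\theta,U),\cdot)$ at $(\theta',U')$ is
$$\frac{e^{-\beta_rJ(\theta',U)}}{\int e^{-\beta_rJ(\cdot,U)}\,d\gamma}\cdot\frac{e^{-\beta_rJ(\theta',U')}}{K^{-n}\sum_Ve^{-\beta_rJ(\theta',V)}}\ \ge\ e^{-2\beta_r\bar J(\theta')},$$
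since both denominators are at most $1$. Thus all the laws $P_r(z,\cdot)$ dominate the same measure $e^{-2\beta_r\bar J}\rho$. By Jensen's inequality, its mass is at least $e^{-2M\beta_r}$. This common part cancels in $P_rh_r(z)-P_rh_r(z')$, so
$$\sup h_{r-1}-\inf h_{r-1}\le\big(1-e^{-2M\beta_r}\big)(\sup h_r-\inf h_r).$$
Iterate and use $1-x\le e^{-x}$. □

### A.3 PROOF OF THEOREM 3.3

*Proof.* It suffices to treat large $t$, since enlarging $C$ covers the rest. Take $\lambda=J_*+\eta$ and $s=t-\lceil\sqrt t\,\rceil$, with $A$ and $\nu_r$ as in Lemma 3.1. Because $\alpha<1$, we have $e^{\beta_r}=t^{o(1)}$ uniformly for $s\le r\le t$. Also $\nu_s(A)\le1$ and $\inf h_s\le\nu_s(h_s)/\nu_s(\Omega)$. The two lemmas therefore give
$$\mathbb P(Z_t\in A)\le\sup h_s\le\frac{1+R}{\nu_s(\Omega)}+\exp\big(-t^{1/2-o(1)}\big). \tag{2}$$

Choose $\eta'$ with $cT_{(2)}<\eta'<\eta$. The set $\{J<\lambda-\eta'\}$ is open and nonempty, so it has $\rho$-measure $\varepsilon>0$. Integrating over this set and using $\log s\sim\log t$, we obtain, for large $t$,
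$$\nu_s(\Omega)\ge\varepsilon e^{\eta'\beta_s}\ge\varepsilon e^{c(\log t)^\alpha}.$$
For a nonincreasing schedule $R=0$, and (2) proves the theorem.

For a general schedule, note that $|\partial_\beta e^{\beta(\lambda-J)}|\le(\lambda+\bar J)e^{\beta\lambda}$. By Assumption 2(b), each term of $R$ is at most $(C_0/r)(\lambda+M)e^{\lambda\beta_{r-1}}\le t^{-1+o(1)}$. There are at most $\lceil\sqrt t\,\rceil$ terms, so $R\le1$ for large $t$, and (2) again proves the theorem. □

### A.4 PROOF OF THEOREM 3.4

*Proof.* Call $U$ optimal if $H(U)=J_*$. For such a $U$, the minimizers of the convex quadratic $J(\cdot,U)$ form an affine space, and each of them minimizes $\min_VJ(\cdot,V)$. By Assumption 1 this affine space is finite. It is therefore a single point $(\hat B_{\pi(1)},\dots,\hat B_{\pi(K)})$, for some permutation $\pi=\pi_U$, and the quadratic has a positive definite Hessian. As there are finitely many labelings, a single $a>0$ satisfies
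$$J(\theta,U)-J_*\ge a\sum_k\|B_k-\hat B_{\pi_U(k)}\|_F^2 \tag{3}$$
for all $\theta$ and all optimal $U$. At the minimizing point $J$ equals $J_*$, so changing one label cannot lower it. This says that $\pi_U(u_i)=\hat u_i$ for every $i$.

Let $\pi_t=\pi_{U^{(t)}}$ if $U^{(t)}$ is optimal, and let $\pi_t$ be the identity otherwise. Choose $\Delta>0$ smaller than every positive value of $H(U)-J_*$. Then $J(Z_t)\le J_*+\Delta$ forces $U^{(t)}$ to be optimal, so Theorem 3.3 with $\eta=\Delta$ gives the first bound. By (3), Theorem 3.3 with $\eta=\min(\Delta,a\delta^2/2)$ gives the second. □

## B A THEOREM ABOUT UNRESTRICTED REHEATING AND ITS PROOF

This appendix is not needed for Theorem 3.4. It shows that Assumption 2(b) cannot be deleted. Alternating two temperatures can pump probability into a local minimum, as in the temperature ratchets of statistical physics (Reimann, 2002).

**Theorem B.1.** *Let $p=q=1$, $K=2$, $x=(2,2,2,1)$ and $y=(-18,0,2,17)$. Assumption 1 holds. For every $\kappa>0$ and $0<\alpha<1$, there is a deterministic schedule satisfying Assumption 2(a) for which, from every initialization,*
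$$\liminf_{t\to\infty}\mathbb P\big(U^{(t)}\text{ agrees with }(\hat u_1,\dots,\hat u_4)\text{ up to relabeling}\big)=0.$$

*Proof.* The problem is weighted K-means for the points $-9,0,1,17$ with weights $4,4,4,1$. Write $[U]$ for the pair consisting of $U$ and its image under exchange of the two labels. A labeling with $u_1=u_4$ has $H\ge\frac45\cdot26^2=540.8$. Up to exchange, the other labelings are:

| Labeling | Least-squares fit | $H$ |
|---|---|---|
| $G=(1,1,1,2)$ | $(-8/3,\ 17)$ | $728/3$ |
| $L=(1,2,2,2)$ | $(-9,\ 7/3)$ | $244$ |
| $N=(1,1,2,2)$ | $(-4.5,\ 4.2)$ | $366.8$ |
| $W=(1,2,1,2)$ | $(-4,\ 3.4)$ | $431.2$ |

Since $728/3<244$, Assumption 1 holds and $[G]$ is the set of optimal labelings.

Put $I_\beta(U)=\int e^{-\beta J(\theta,U)}\gamma(d\theta)$. Then $I_\beta(U)=e^{-\beta H(U)+o(\beta)}$ as $\beta\to\infty$. The upper bound is immediate, and the lower bound follows by integrating over small neighborhoods of a minimizer. At inverse temperature $\beta$, the labels have transition probabilities
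$$Q_\beta(U,V)=\frac1{I_\beta(U)}\int\frac{e^{-\beta(J(\theta,U)+J(\theta,V))}}{\sum_{S}e^{-\beta J(\theta,S)}}\,\gamma(d\theta),$$
which are unchanged when the two labels are exchanged in both $U$ and $V$. Three estimates hold for all large $\beta$.

*(i) $Q_\beta(G,N)\ge e^{-170\beta}$.* Near $\theta=(-4,5)$, the labeling $N$ minimizes $J(\theta,\cdot)$, so step 2 selects it with probability at least $1/16$. Integrate over a small neighborhood of this point and use
$$J((-4,5),G)-H(G)=408-728/3<170.$$

*(ii) From $L$, the probability of landing outside $[L]\cup[N]$ is at most $e^{-180\beta}$.* For each $V\notin[L]\cup[N]$, there are labelings $V',V''$ with
$$J(\cdot,L)+J(\cdot,V)=J(\cdot,V')+J(\cdot,V''),\qquad H(V')\ge431.2.$$
If $V\notin[G]$, take $(V',V'')=(V,L)$. If $V=G$, take $(W,N)$. If $V=(2,2,2,1)$, take $((2,2,2,2),(1,2,2,1))$. Bounding the sum in $Q_\beta$ below by its $V''$ term gives
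$$Q_\beta(L,V)\le I_\beta(V')/I_\beta(L)\le e^{-187.2\beta+o(\beta)}.$$
Summing over $V$ proves the estimate.

*(iii) There is $c_1>0$ such that $Q_\beta(U,L)\ge1-e^{-c_1\beta}$ for $U\in\{L,N\}$.* For both least-squares fits, the midpoint of the two centers lies strictly between $-9$ and $0$. Hence, on a small ball around the fit, every other labeling costs more than $L$ by a fixed positive amount. Outside that ball, $J(\theta,U)$ exceeds $H(U)$ by a fixed positive amount. So step 1 misses the ball with exponentially small probability, and from inside the ball step 2 misses $L$ with exponentially small probability.

Now put $b_j=(\log 2j)^\alpha$, and choose
$$\beta_{2j-1}=b_j,\qquad\beta_{2j}=180\,b_j/c_1.$$
This schedule satisfies Assumption 2(a). Let $g_j$ and $\ell_j$ be the probabilities that $U^{(2j)}$ lies in $[G]$ and in $[L]$, respectively. For large $j$, the three estimates give
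$$\ell_j\ge\ell_{j-1}-2e^{-180b_j}+\tfrac12g_{j-1}e^{-170b_j}.$$
If $\liminf g_j>0$, then $\ell_j-\ell_{j-1}$ is eventually at least a positive constant times $e^{-170b_j}=j^{-o(1)}$. These increments have infinite sum, which contradicts $\ell_j\le1$. Hence $\liminf g_j=0$. □
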